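# Nonconvex Optimization over Unsafe Multiagent Systems: A Privacy–Resilience Lower Bound for Compositional Protocols and Ill-Conditioned P-Ł Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. analyzed a differentially private (DP), Byzantine-resilient decentralized method under the Polyak–Łojasiewicz (P-Ł) condition. The privacy terms of their asymptotic error are linear in the dimension $n$, contain no smoothness constant, and do not decrease with the number $m$ of agents. We prove lower bounds of this shape. Let a fraction $\beta$ of the agents be Byzantine, let gradients within $\ell_1$ distance $\Delta$ be adjacent, and let the decisions be public. For large $n$, $m\le e^{cn}$ and $\epsilon\le c\beta$, every protocol that obtains pure $\epsilon$-DP by composition has optimal gap $\Omega(\beta^2n\Delta^2/(\nu\epsilon^2\ln^2m))$ on some smooth, very ill-conditioned objective with P-Ł constant $\nu$. This holds even when all agents hold that same objective. The instance is built from a rotation group that acts on a disk without fixed points. For the larger class of objectives with quadratic growth, the bound holds at constant condition number and for all $(\epsilon,\delta)$-DP protocols with small $\epsilon,\delta$. An exponential-time protocol on well-connected networks matches both bounds up to $O(\ln^2m)$ when $\beta<1/3$ is constant.

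## I. Introduction

Agents that optimize together expect to do better than one agent alone. Under differential privacy the gain comes from averaging: each agent perturbs what it sends, and independent perturbations cancel. Byzantine agents can hide a bias inside these perturbations. This paper asks how much of the gain survives for the nonconvex objectives studied by Hu et al. [1].

**Table I.** Privacy part of the optimal gap, in units of $\Delta^2/(\nu\epsilon^2)$. Here $L$ is the smoothness constant. The first two rows use record-level adjacency with Euclidean sensitivity $\Delta$. Parameter ranges are given in the theorems.

| Reference | Objective | Privacy of the whole run | Bound |
|---|---|---|---|
| [2] | strongly convex, fixed $L/\nu$ | approximate | $\tilde\Theta(n/m+\beta)$ |
| [6] | P-Ł on a ball, one agent | concentrated | $\tilde O(nL/\nu)$ |
| Theorem 1 | P-Ł, very large $L/\nu$ | pure, compositional | $\Omega(\beta^2n/\ln^2m)$ |
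| Theorem 2 | quadratic growth, $L/\nu\ge1100$ | approximate | $\Omega(\beta^2n/\ln^2m)$ |
| Theorem 3 | either class, any $L/\nu$ | pure, compositional | $O(n)$ |

### A. Literature Review

Hu et al. [1] combine self-centered clipping with Gaussian gradient noise of variance $\varpi^2$. Up to network factors, their asymptotic gap contains the terms $n\varpi^2/\nu$ and $\rho^2n\varpi^2/\nu$, where $\rho$ measures the aggregation error. They state a per-iteration privacy guarantee under $\ell_1$ adjacency, and a whole-run guarantee under bounded gradients.

The closest lower bound is due to Allouah et al. [2]. For strongly convex objectives they show that the joint cost of privacy and resilience is dimension-free, and that the dimension-dependent cost decays as $1/m$. Cheu et al. [3] show that corrupted users of a noninteractive private protocol can make two inputs indistinguishable. Their manipulation cost for Euclidean mean estimation is also dimension-free.

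Recent work treats central user-level privacy [4] and upper bounds under weaker assumptions [5]. Without Byzantine agents, Menart et al. [6] obtain P-Ł rates that carry a factor $L/\nu$. Lower bounds for general nonconvex minimization follow from private selection [7], but those instances are not P-Ł.

### B. Motivation and Challenge

These results suggest that a better aggregator could remove the factor $n$ from the cross term of [1], and divide the other term by $m$. Ruling this out under the P-Ł condition is difficult. A P-Ł function has no saddle points or spurious minima, so it cannot hide its solution among separate wells. Moreover, gradient flow from a public starting point always singles out one minimizer.

### C. Statement of Contribution

All results concern decisions computed from the transmitted messages. The lower bounds require large $n$.

1. For compositional pure DP, very ill-conditioned P-Ł objectives, $m\le e^{cn}$ and $\epsilon\le c\beta$, we prove that the cross term is linear in $n$ (Theorem 1). The network and the number of rounds are arbitrary.
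2. Under quadratic growth, we prove the same bound at constant condition number for every $(\epsilon,\delta)$-DP protocol with $\epsilon\le c\beta/\ln m$ and $\delta\le c\beta\epsilon/m$ (Theorem 2).
3. On well-connected networks with $\beta<1/3$, we attain a privacy term $O(n\Delta^2/(\nu\epsilon^2))$ with pure DP for the whole run, using exact function values and exponential computation (Theorem 3). For constant $\beta$, in either setting above, $m$ agents can therefore improve on this one-agent guarantee by at most a factor $O(\ln^2m)$.

### D. Organization

Section II gives the model, and Section III the matching protocol. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Basic Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. $\mathrm{Lap}(s)$ is the Laplace law of scale $s$. The letters $c,C$ denote positive absolute constants, which may change between lines unless they are numbered.

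### B. System Model and Adversary Definition

There are $m$ agents, and agent $i$ holds an $L$-smooth function $f_i:\mathbb R^n\to\mathbb R$. A fixed unknown set of at most $b$ agents is Byzantine, and $\beta=b/m$. The other agents form the reliable set $\mathcal R$. Byzantine agents may collude. They know all objectives and everything that has happened, but not future coin tosses.

A protocol exchanges a finite, arbitrarily large number of messages, each a finite bit string. The transcript $\tau$ so far determines the next sender. A reliable sender $i$ draws its message $z$ from a measurable kernel $P(z\mid\tau,f_i)$. Let $Q_i(\tau\mid f_i)$ be the product of these probabilities over the messages of agent $i$ in $\tau$. Each decision $\hat x_i$ is a function of the final transcript, which an eavesdropper sees in full.

**Definition 1.** Two $L$-smooth functions are *adjacent* if $\sup_x\|\nabla f(x)-\nabla f'(x)\|_1\le\Delta$. A protocol is *$(\epsilon,\delta)$-DP* if
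$$\Pr(\tau\in E\mid f_i=f)\le e^\epsilon\Pr(\tau\in E\mid f_i=f')+\delta$$
for all $i$, events $E$, adjacent $f,f'$, and fixed strategies of the other agents. It is *compositional $\epsilon$-DP* [8] if each kernel is $(\epsilon(\tau),0)$-DP and, along every transcript, the budgets $\epsilon(\tau)$ of each sender sum to at most $\epsilon$.

**Remark 1.** The iterates in [1] are functions of the transcript. This requirement matters, since otherwise agents with identical data could minimize in secret. Laplace-masked gradient methods with the usual budget accounting are compositional.

### C. Problem Formulation

The reliable agents minimize $f=|\mathcal R|^{-1}\sum_{i\in\mathcal R}f_i$. Its minimum is $f^*$ and its set of minimizers is $X^*\neq\emptyset$. The *optimal gap* is $\max_{i\in\mathcal R}\mathbb Ef(\hat x_i)-f^*$.

**Assumption 1 (Heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $x$ and $i\in\mathcal R$.

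**Assumption 2 (P-Ł condition).** $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for all $x$.

**Assumption 3 (Quadratic growth).** $f(x)-f^*\ge\frac\nu2\operatorname{dist}(x,X^*)^2$ for all $x$.

**Assumption 4 (Network).** The network is known, synchronous and $(2b+1)$-connected, and $b<m/3$.

Assumption 2 implies Assumption 3 [9]. Assumption 4 differs from the weight conditions of [1] and is used only for the upper bound.

## III. Algorithm Development

Under Assumption 4, agents can simulate reliable broadcast [10]. With broadcast and $b<m/3$, they can elect a leader who is reliable with probability at least an absolute constant $p_0>0$, even against a full-information adversary [11].

The leader searches a ball with a multiscale version of the exponential mechanism [12]. Chained exponential weights appear in online learning [13], and localization under growth conditions appears in [14].

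**Lemma 1 (Private search).** Let $\Gamma$ be a finite nonempty subset of a Euclidean ball of radius $R$. There is an $(\epsilon',0)$-DP rule that selects $y\in\Gamma$ with
$$\mathbb Ef(y)\le\min_\Gamma f+C\sqrt nR\Delta/\epsilon'\quad\text{for every }f.$$

*Proof.* See Appendix A.

**Algorithm 1.** Set $x_0=0$, $q=1-p_0/4$ and $\epsilon_k=\frac\epsilon3(1-q^{1/4})q^{(K-1-k)/4}$. Use the grid $\frac{\Delta}{\epsilon\sqrt{L\nu}}\mathbb Z^n$. For $k=0,\dots,K-1$:

1. **Elect** a leader $l$.
2. **Choose a radius.** The leader draws $Z\sim\mathrm{Lap}(\Delta/\epsilon_k)$ and computes
$$r=\sup_{z\ne x_k}\min\Big\{\|z-x_k\|,\ \frac{4(f_l(x_k)-f_l(z))}{\nu\|z-x_k\|}\Big\},\qquad R=\Big(r+\frac{4Z}\nu\Big)_+ .$$
If $r=\infty$, it takes $R=0$.
3. **Propose.** It applies Lemma 1 to $f_l$, with budget $\epsilon_k$, on the grid points within distance $R$ of $x_k$. It broadcasts the result $y$. A malformed proposal is read as $x_k$.
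4. **Vote.** Put $u=\|y-x_k\|$. Agent $i$ draws $Z_i\sim\mathrm{Lap}(\Delta/\epsilon_k)$ and broadcasts approval if $f_i(y)-f_i(x_k)+Z_iu\le-\nu u^2/48$.
5. **Update.** Set $x_{k+1}=y$ if more than $m/2$ agents approve, and $x_{k+1}=x_k$ otherwise.

## IV. Theoretical Analysis

### A. Sketch of the Proof

Privacy makes the log-probability of a message essentially a Lipschitz function of the instance. If all such functions are nearly constant on a random instance, the Byzantine agents can cancel the remaining signal.

Ordinary Gaussian concentration falls short of this by a factor $\sqrt n$. We gain that factor from symmetry, by placing the minimizers around a crumpled disk whose symmetries move every point. Gradient flow from the origin would break this symmetry. We therefore route the flow through a long chain of independent random disks, along which no Lipschitz function can follow a marked point.

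The concentration step adapts Talagrand's hypercontractive argument [15], [16] and the averaging idea of Benjamini, Kalai and Schramm [17].

### B. Resilience Analysis

The following attack is an interactive form of the idea in [3]. Let all agents hold $f$, and put $\gamma=\beta/8$. Choose any *target kernels*, with products $\bar Q_i(\tau)$. Let $\bar{\mathbb P}$ be the law when all agents use the targets. Let $\mathbb P_i$ be the law when agent $i$ follows the protocol and the others use the targets. A partial transcript is *unsafe for $i$* if $\bar Q_i(\tau)\le(1-\gamma)Q_i(\tau\mid f)$.

**Lemma 2 (Erasing the signal).** Let $1\le b<m/3$, and let $f$ and the targets be jointly random. Suppose that, averaged over them,
$$\bar{\mathbb P}\big(f(\hat x_1)-f^*<V\big)\le\tfrac18,\qquad \sum_i\mathbb P_i(\text{some prefix is unsafe for }i)\le\tfrac14.\tag{1}$$
Then for some $f$ and some attack by at most $b$ agents other than agent 1, $f(\hat x_1)-f^*\ge V$ with probability at least $2/5$.

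*Proof.* See Appendix B.

### C. Hard Instances

Oliver [18] proved that $H=SO(3)$ acts smoothly on some closed unit ball $D\subset\mathbb R^d$ with no point fixed by all of $H$. By the equivariant embedding theorem [19], there is a smooth embedding $\iota:D\to\mathbb R^{d'}$ that carries this action to an orthogonal linear one. We fix these objects, so $d$ and $d'$ are absolute constants. Every orbit in $\iota(D)$ is connected and, by compactness, has diameter at least $c$.

Let $a>0$ be a small absolute constant, and set
$$\lambda=e^{an},\qquad T=\lfloor\lambda^5\rfloor,\qquad n'=\lfloor(n-1)/2\rfloor .$$
Let $E_0,E_1$ be orthogonal $n'$-dimensional subspaces of $\mathbb R^{n-1}$. Fix a smooth radial function $\chi$ on $\mathbb R^{d'}$, supported in the unit ball, with $\|\chi\|_{L^2}=1$. For $1\le j\le T$, let $B_j$ be independent $E_{j\bmod2}$-valued Gaussian white noises on $\mathbb R^{d'}$. Define smooth random maps on $D$ by
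$$g_j(t)=B_j(\Phi(t))/\sqrt{n'},\qquad \Phi(t)=\chi(\cdot-\lambda\iota(t)).$$
Rotating $B_j$ by an element of $H$ relabels $g_j$, so $g_j\circ h$ has the law of $g_j$ for every $h\in H$.

Call a smooth map $g:D\to\mathbb R^{n-1}$ *regular* if, for all $t,t'$,
$$\|\partial^kg(t)\|\le C_0\lambda^k\quad(k=0,1,2),\qquad \|g(t)-g(t')\|\ge\frac{\min\{1,\lambda\|t-t'\|\}}{C_0}.\tag{2}$$

**Lemma 3 (Random disks).** There are $C_0\ge1$ and $c_0>0$ such that, for all small $a$ and large $n$:

1. Each $g_j$ is regular with probability at least $1-e^{-c_0n}$. There is a regular $g_0:D\to E_0$ with $g_0(0)=0$.
2. $\mathbb E\max_j\sup_t\|\partial g_j(t)\|\le C\lambda$.
3. For each fixed $y$, $\Pr(\operatorname{dist}(y,g_T(D))\le1/8\mid g_T\text{ regular})\le1/8$.

*Proof.* See Appendix C.

Fix such an $a\le\min\{1,c_0/7\}$ and such a $g_0$. An *instance* is a sequence $\omega=(g_1,\dots,g_T)$, and it is regular if all its maps are. We compare consecutive pairs of maps up to a common relabeling, through the pseudometric
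$$\mathsf d(\omega,\omega')=\min\Big\{4C_0,\ \max_{1\le j\le T}\min_{h\in H}\sup_t\big(\|g_{j-1}(t)-g'_{j-1}(ht)\|+\|g_j(t)-g'_j(ht)\|\big)\Big\}.$$
Here $g_0'=g_0$. The truncation has no effect on regular instances.

**Lemma 4 (P-Ł objectives).** Let $0<\varsigma\le1/8$. Each regular $\omega$ determines a function $G_\omega:\mathbb R^n\to\mathbb R$ with the following properties.

1. It has minimum $0$ and is P-Ł with an absolute constant $c_1$. It is smooth with a constant depending only on $n$ and $\varsigma$.
2. $\sup_x\|\nabla G_\omega(x)-\nabla G_{\omega'}(x)\|\le C(\mathsf d(\omega,\omega')+\varsigma)$.
3. $G_\omega(0)=2$. If $x=(x',x_n)$ and $G_\omega(x)<1/2$, then $x_n>0$ and $\operatorname{dist}(x'/x_n,g_T(D))\le1/8$.

*Proof.* See Appendix D.

For a function $u$ of the instance, let $u_J(\omega)$ be its average when every $g_j$ with $j>J$ is replaced by $g_j\circ h$, for one Haar-distributed $h\in H$.

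**Lemma 5 (Concentration).** Let $u$ be 1-Lipschitz for $\mathsf d$, and let the maps have their unconditioned Gaussian law. There is $c_2\in(0,1]$ such that:

1. Given $g_1,\dots,g_{J_0}$, we have $\sum_{J_0<J<T}\mathbb E|u-u_J|\le C\lambda$.
2. Given $g_1,\dots,g_J$, we have $\mathbb E\exp(2c_2n|u_J-\mathbb Eu_J|)\le4$.

*Proof.* See Appendix E.

### D. Lower Bounds

**Theorem 1 (P-Ł objectives).** There are absolute constants $c,n_0$ and a finite function $\kappa_0$ with the following property. Suppose that
$$n\ge n_0,\quad m\le e^{cn},\quad 1\le b<m/3,\quad 0<\epsilon\le c\beta,\quad L\ge\kappa_0(n,\epsilon)\,\nu .$$
For every compositional $\epsilon$-DP protocol, there are an $L$-smooth $f$ satisfying Assumption 2, held by all agents, and an attack by at most $b$ agents, such that the optimal gap is at least
$$\frac{c\,\beta^2\,n\,\Delta^2}{\nu\,\epsilon^2\ln^2m}.\tag{3}$$

*Proof.* See Appendix F.

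**Theorem 2 (Quadratic growth).** There are absolute constants $c,n_0$ with the following property. Suppose that
$$n\ge n_0,\quad 1\le b<m/3,\quad 0<\epsilon\le c\beta/\ln m,\quad \delta\le c\beta\epsilon/m,\quad L\ge1100\nu .$$
For every $(\epsilon,\delta)$-DP protocol, the conclusion of Theorem 1 holds with Assumption 3 in place of Assumption 2.

*Proof.* See Appendix G.

**Remark 2.** Neither bound uses heterogeneity or sampling noise. Our $\kappa_0$ is doubly exponential in $n$, so Theorem 1 constrains guarantees that are uniform in $L$, as the asymptotic terms of [1] are. Gaussian masks do not give pure DP. They fall under Theorem 2, whose instances are not P-Ł.

### E. Convergence and Privacy Analysis

**Theorem 3 (Upper bound).** Algorithm 1 is compositional $\epsilon$-DP. Under Assumptions 1, 3 and 4, all reliable agents hold the same $x_K$, and
$$\mathbb Ef(x_K)-f^*\le q^K(f(0)-f^*)+\frac C\nu\Big(\zeta^2+\frac{n\Delta^2}{\epsilon^2}\Big).$$

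*Proof.* See Appendix H.

**Corollary 1.** Suppose that Assumption 4 and the conditions of Theorem 1 hold. Fix $V_0\ge C(\zeta^2+n\Delta^2/\epsilon^2)/\nu$. Over problems satisfying Assumptions 1–2 and $f(0)-f^*\le V_0$, the minimax optimal gap $\mathcal M$ of compositional $\epsilon$-DP protocols satisfies
$$\frac{c\beta^2}\nu\Big(\zeta^2+\frac{n\Delta^2}{\epsilon^2\ln^2m}\Big)\le\mathcal M\le\frac C\nu\Big(\zeta^2+\frac{n\Delta^2}{\epsilon^2}\Big).$$

*Proof.* See Appendix I.

## V. Conclusion

For very ill-conditioned P-Ł objectives and compositional pure DP, in the parameter range of Theorem 1, a constant fraction of Byzantine agents removes all but a factor $O(\ln^2m)$ of the benefit of collaboration. In that setting, the factor $n$ and the absence of a $1/m$ speedup in guarantees of the form given in [1] are unavoidable. We have not extended Theorem 1 to approximate or noncompositional privacy. The smallest condition number at which it holds is also open.

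## VI. Appendix

### A. Proof of Lemma 1

Center the ball at $0$, assume $R>0$, and put $r_j=2^{-j}R$. At level $j\ge1$, group the points $z\in\Gamma$ by the vector obtained by rounding $z/r_j$ coordinatewise toward zero. Level $0$ is $\Gamma$ itself. These partitions are nested and end in singletons. Cells of level $j-1$ have $\ell_\infty$ diameter at most $4r_j$.

A rounded vector $v$ satisfies $\|v\|_1\le\|v\|^2\le4^j$. Hence level $j$ has at most $N_j=\binom{2n+4^j}{2n}$ cells. For $s\le t$,
$$\ln\binom{s+t}{s}\le s\big(1+\ln(1+t/s)\big)\le4s^{3/4}t^{1/4}.$$
Thus $r_j\ln N_j\le4\sqrt{2n}R\,t_j^2$, where $t_j=\min\{4^j/(2n),2n/4^j\}^{1/8}$ and $\sum_jt_j\le C$.

Give level $j$ the budget $e_j=\epsilon't_j/\sum_it_i$. Choose a child $U$ of the current cell with probability proportional to $\exp(-e_j\min_Uf/(4\Delta r_j))$. The difference of two adjacent functions oscillates by at most $4\Delta r_j$ on the parent, so this step is $(e_j,0)$-DP. By the entropy bound for Gibbs distributions, it raises the cell minimum by at most $4\Delta r_j\ln N_j/e_j$ in expectation. Summing over $j$ proves the lemma. ∎

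### B. Proof of Lemma 2

Corrupt each agent independently with probability $\gamma$. Put $a_i(\tau)=\bar Q_i(\tau)-(1-\gamma)Q_i(\tau\mid f)$. Then $a_i(\emptyset)=\gamma$, and $\sum_za_i(\tau z)=a_i(\tau)$ whenever $i$ is the sender.

While $a_i(\tau)>0$, a corrupted agent $i$ sends $z$ with probability proportional to $a_i(\tau z)_+$. This probability is at most $a_i(\tau z)_+/a_i(\tau)$. Averaging over the corruptions, a partial transcript whose proper prefixes are safe for all agents has probability at most
$$\prod_i\big[(1-\gamma)Q_i+(a_i)_+\big]=\prod_i\max\{\bar Q_i,(1-\gamma)Q_i\}.$$

If the transcript itself is safe, this is its probability under $\bar{\mathbb P}$. Otherwise it is unsafe only for its last sender $i$, and the product is at most its probability under $\mathbb P_i$. By (1), the gap of agent 1 is below $V$ with probability at most $3/8$.

More than $b$ agents are corrupted with probability at most $1/8$, and agent 1 is corrupted with probability at most $1/24$. The remaining probability exceeds $2/5$. The claim follows by fixing $f$, the targets and the corrupted set. ∎

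### C. Proof of Lemma 3

The map $\Phi:D\to L^2$ satisfies (2) with an absolute constant, because $\iota$ is bi-Lipschitz and $\|\chi(\cdot-v)-\chi\|_{L^2}\ge c\min\{1,\|v\|\}$. Let $\mathcal S$ consist of the vectors
$$\lambda^{-k}\partial_v^k\Phi(t)\quad(k\le2,\ \|v\|=1),\qquad \frac{\Phi(t)-\Phi(t')}{\min\{1,\lambda\|t-t'\|\}}\quad(t\ne t').$$
For nearby $t,t'$, the last vector is an average of scaled first derivatives along a segment. Hence $\mathcal S$ is bounded and has $s$-nets of size $(C\lambda/s)^C$ for $s\le1$.

Dudley's bound and the Gaussian matrix deviation inequality [20, Chs. 8–9] give, with probability at least $1-2e^{-u^2}$,
$$\sup_{v\in\mathcal S}\big|\|B_j(v)\|-\sqrt{n'}\|v\|_{L^2}\big|\le C(\sqrt{\ln\lambda}+u).$$
Taking $u=c\sqrt n$ and $a$ small proves regularity. After doubling $C_0$, a translate of a regular sample serves as $g_0$. A union bound over $j$ and integration in $u$ prove part 2.

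For part 3, take a net of $D$ with mesh $1/(8C_0\lambda)$ and at most $(C\lambda)^d$ points. The event forces $\|g_T(t)-y\|\le1/4$ at some net point. Each $g_T(t)$ is $N(0,I/n')$ in its subspace, so this has probability at most $e^{-cn}$ per point. A union bound suffices for small $a$. ∎

### D. Proof of Lemma 4

*Step 1: A bump around a disk.* Let $\mu$ be the volume measure that $\iota$ induces on $D$. It is $H$-invariant and comparable to Lebesgue measure. Put $\varrho=1/(8C_0^3)$. For regular $g$ and $s\in[0,1]$, define
$$\phi(y)=(1+\lambda s)^d\int_D\Big(1-\frac{\|y-g(st)\|^2}{\varrho^2}\Big)_+^3\,d\mu(t).$$
By (2), any two points at which the integrand is positive satisfy
$$\lambda s\|t-t'\|\le2C_0\varrho.\tag{4}$$
These points therefore have measure at most $C(1+\lambda s)^{-d}$. If $\operatorname{dist}(y,g(sD))\le\varrho/2$, then $\|y-g(st)\|\le3\varrho/4$ on a set of measure at least $c(1+\lambda s)^{-d}$. Hence $\phi(y)\ge c_3$ for an absolute $c_3>0$.

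Now suppose $0<\phi(y)<c_3$, so that this distance exceeds $\varrho/2$. Let $\bar t$ and $\bar y$ be the means of $t$ and $g(st)$ under the weights $(1-\|y-g(st)\|^2/\varrho^2)_+^2\,d\mu$. Then $\bar t\in D$ by convexity. Taylor's formula and (4) give $\|\bar y-g(s\bar t)\|\le2C_0^3\varrho^2=\varrho/4$. Differentiating $\phi$ yields
$$\|\nabla\phi(y)\|\ge6\varrho^{-2}\phi(y)\|y-\bar y\|\ge\phi(y)/\varrho .$$

Fix a smooth nondecreasing $\Psi$ with $\Psi(v)=v$ for $v\le0.8$ and $\Psi(v)=1$ for $v\ge1$. The bump $w=\Psi(\phi/c_3)$ equals $1$ on $g(sD)$ and vanishes at distance $\varrho$ or more. Its gradient has norm at most $C$ everywhere, and at least $c$ where $w\in[1/4,3/4]$.

For $s=1$, relabeling does not change the bump. The integrand and its gradient are Lipschitz in $g(t)$. The measure bound above therefore gives, for regular $g,\tilde g$ and every $h\in H$,
$$|w-\tilde w|+\|\nabla w-\nabla\tilde w\|\le C\sup_t\|g(t)-\tilde g(ht)\|.\tag{5}$$

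*Step 2: A path of bumps.* A bump defines a function on $\mathbb R^n\setminus\{0\}$ that is constant on rays. It equals $w(x'/x_n)$ for $x_n>0$ and $0$ otherwise. We define a path $W(x,\theta)$ as follows, with smooth transitions that are stationary near integer $\theta$.

- For $\theta\le-2$, put $W=(1+x_n/\|x\|)/2$.
- On $[-2,-1]$, pass by convex combinations to the bump of $g_0$ with $s=0$.
- On $[-1,0]$, use $g_0$ and raise $s$ to $1$.
- On $[j-1,j]$, use $s=1$ and the map $g_{j-1}\cos\vartheta+g_j\sin\vartheta$, with $\vartheta$ rising from $0$ to $\pi/2$. This map is regular because $E_0\perp E_1$.
- For $\theta\ge T$, keep the bump of $g_T$.

Throughout the path, $\|x\|\|\nabla_xW\|\le C$ and
$$\|x\|\,\|\nabla_xW\|\ge c\quad\text{whenever }W\in[1/4,3/4].\tag{6}$$
For $\theta\ge-1$ this follows from Step 1. For $\theta\le-1$, the two functions being combined are fixed nondecreasing functions of $x_n/\|x\|$, equal to $0$ and $1$ at the two poles. The first has nonzero gradient off the poles, and the second satisfies (6). Compactness gives (6) with a constant independent of $n$.

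*Step 3: The objective.* Choose $\eta>0$, depending only on $n$ and $\varsigma$, so that $\eta|\partial_\theta W|\le\varsigma$ for all regular $\omega$. Fix a smooth $A\ge0$ with $A'\le1$ such that $A(r)=r$ on $[0,6]$, $A\ge6$ on $[6,7]$, $A'\le0$ on $[7,\infty)$, and $A=0$ on $[8,\infty)$. With $r=\|x\|$, put
$$F(x)=r-2A(r)\,W(x,T+\eta\ln r),\qquad G_\omega=\tfrac12(F+2)_+^2 .$$
Near the origin $F=-x_n$, and for $r\ge8$ we have $F=r$. In between, the first two derivatives of $F$ are bounded uniformly in $\omega$. This proves the smoothness claim. Since $F=-6$ at points with $r=6$ and $W=1$, the minimum of $G_\omega$ is $0$.

The radial derivative is
$$\partial_rF=1-2A'W-2(A/r)\,\eta\,\partial_\theta W .$$
Its last term is at most $1/4$ in absolute value and vanishes for $r\ge1$. There are four cases.

- If $W<1/4$ or $r\ge7$, then $\partial_rF\ge1/4$.
- If $W\in[1/4,3/4]$ and $r\le7$, then $A\ge6r/7$, so the tangential gradient has norm at least $c$ by (6).
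- If $W>3/4$ and $r\le6$, then $\partial_rF\le-1/4$.
- If $W>3/4$ and $r\in[6,7]$, then $F\le-2$.

Thus $\|\nabla F\|^2\ge c_1$ wherever $G_\omega>0$. Consequently $\frac12\|\nabla G_\omega\|^2=G_\omega\|\nabla F\|^2\ge c_1G_\omega$.

For two instances, (5) bounds the differences of $F$ and of $\nabla F$ by $C(\mathsf d+\varsigma)$. These differences vanish for $r\ge8$, and $|F|+\|\nabla F\|\le C$ for $r\le8$. This proves part 2.

Finally, $G_\omega<1/2$ means $F<-1$. This forces $r>1$ and $W(x,T)>0$, which proves part 3. ∎

### E. Proof of Lemma 5

*Part 1.* Take independent Haar elements $h_J$ for $J_0<J<T$. Replace each $g_j$ with $j>J_0+1$ by $g_j\circ h_{j-1}\circ\cdots\circ h_{J_0+1}$. The new instance $\tilde\omega$ has the law of $\omega$. Resampling $h_J$ relabels all maps after $J$ by one common Haar element. Hence $\mathbb E_{h_J}u(\tilde\omega)=u_J(\tilde\omega)$.

Up to a common relabeling, the pair of maps at positions $J,J+1$ is $(g_J,g_{J+1}\circ h_J)$. So $u(\tilde\omega)$ is Lipschitz in $\max_J\operatorname{dist}(h_J,h_J')$, with constant $\Lambda_0=C\max_{j>J_0}\sup\|\partial g_j\|$. By duality, $\sum_J\|\nabla_{h_J}u(\tilde\omega)\|\le\Lambda_0$ almost everywhere. Apply the $L^1$ Poincaré inequality on the compact connected group $H$ to each $h_J$, sum over $J$, and use Lemma 3(2).

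*Part 2.* View $v=u_J$ as a bounded function of $(B_j)_{j>J}$. It is invariant under a common rotation of these noises by $H$. Shifting the noises by functions $\xi_j\in L^2$ changes $v$ by at most
$$\frac2{\sqrt{n'}}\sup_{j,t}\|\xi_j\|_{L^2(\text{unit ball about }\lambda\iota(t))}.\tag{7}$$
Therefore $v$ has a Malliavin gradient [21, Ch. 5], whose pairing with $\xi$ obeys the same bound. In particular, the gradient is supported within distance $1$ of $\lambda\iota(D)$.

Put $Y=e^{sv}$. For a set $U\subset\{j\}\times\mathbb R^{d'}$, let $X_U=\|\nabla Y\|_{L^2(U)}$. Consider any disjoint family of such sets in which each unit ball meets at most $C$ members. Testing (7) with $\xi$ equal to the normalized gradient on each member gives
$$\sum_UX_U\le\Lambda Y,\qquad\Lambda=C|s|/\sqrt n.\tag{8}$$

We use (8) for two families. The first is the family of unit lattice cubes. For the second, fix a cube $U$ within distance $1$ of $\lambda\iota(D)$. Orbits in $\lambda\iota(D)$ are connected and have diameter at least $c\lambda$. Hence $U$ has $M\ge c\lambda$ rotated copies at mutual distance more than $2$, and their variables $X_{hU}$ have the same law. For $1\le p\le2$ and lattice cubes $U$, we obtain
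$$\sum_U\mathbb EX_U^p\le\Lambda^p\,\mathbb EY^p,\qquad \max_U\mathbb EX_U^p\le\Lambda^p\,\mathbb EY^p/M .$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup and $p=1+e^{-2t}$. Hypercontractivity states that $\|P_tX\|_2\le\|X\|_p$ [21]. Together with the semigroup formula for the variance, it gives
$$\begin{aligned}\operatorname{Var}Y&=\int_0^\infty2e^{-2t}\,\mathbb E\|P_t\nabla Y\|_{L^2}^2\,dt\le\int_0^\infty2e^{-2t}\sum_U(\mathbb EX_U^p)^{2/p}\,dt\\&\le\Lambda^2\,\mathbb EY^2\int_0^\infty2e^{-2t}M^{-\tanh t}\,dt\le\frac{2\Lambda^2}{\ln M}\,\mathbb EY^2\le\frac{Cs^2}{n^2}\,\mathbb EY^2 .\end{aligned}$$

Thus $\varphi(s)=\mathbb Ee^{s(v-\mathbb Ev)}$ satisfies $\varphi(2s)\le\varphi(s)^2/(1-Cs^2/n^2)$ for $|s|\le cn$. We iterate as in [22], using $\varphi(s)=1+O(s^2)$ near $0$. This gives
$$\varphi(s)\le\prod_{k\ge1}\big(1-C4^{-k}s^2/n^2\big)^{-2^{k-1}}\le2\quad\text{for }|s|\le2c_2n .$$
Adding the bounds for $s=\pm2c_2n$ completes the proof. ∎

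### F. Proof of Theorem 1

*Step 1: Scaling.* For a large constant $C_1$, put
$$\alpha=\frac{\gamma}{C_1\ln m},\qquad N=\frac{\alpha c_2n}{5\epsilon},\qquad\varsigma=\frac\epsilon n,\qquad R=\frac{cN\Delta}{\nu\sqrt n},\qquad f_\omega(x)=\frac{\nu R^2}{c_1}G_\omega(x/R).$$
By Lemma 4, $f_\omega$ is $\nu$-P-Ł and $\kappa_0(n,\epsilon)\nu$-smooth. For small $c$, it also satisfies $\|\nabla f_\omega-\nabla f_{\omega'}\|_1\le\Delta(N\mathsf d(\omega,\omega')+1)$.

Let $\mathcal F$ be the convex hull of these functions, and fix $f_\circ\in\mathcal F$. By subdividing a segment, $f_\omega$ and $f_{\omega'}$ are joined by at most $N\mathsf d+2$ adjacent steps in $\mathcal F$. Any two members of $\mathcal F$ are joined by at most $N_0=4C_0N+2$ steps. For large $C_1$,
$$e^{5\epsilon N_0}\le\lambda.\tag{9}$$

*Step 2: Reduction to few informative messages.* Call a message *informative* if its budget is positive. We use a mixture decomposition of the kind in [8]. Put $\epsilon_*=\epsilon/(4n)$. For a kernel $P$ with budget $\epsilon'\in(0,\epsilon_*)$, let
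$$p=\epsilon'/\epsilon_*,\qquad P_\circ=P(\cdot\mid f_\circ),\qquad P'=P_\circ+(P-P_\circ)/p .$$
Since $N_0\epsilon'\le p/4$, we have $0.7P_\circ\le P'\le1.3P_\circ$ on $\mathcal F$. Adjacent inputs change $P'$ by at most $1.3\epsilon_*P_\circ$. So $P'$ is a kernel with budget $2\epsilon_*$ on $\mathcal F$.

Let the sender announce a coin of bias $p$, and use $P'$ on heads and $P_\circ$ on tails. This leaves the law of its original message unchanged. An attack on the new protocol yields one on the original, because Byzantine agents who know $f$ can sample the coins from their conditional law.

The biases of one agent sum to at most $4n$, so it sees $8n$ heads with probability at most $e^{4n}2^{-8n}$. Force tails after that point. This changes the run with probability at most $me^{-n}$. Each agent now has total budget at most $5\epsilon$ and sends at most $12n$ informative messages.

*Step 3: The targets.* Draw $\omega$ conditioned to be regular, and put $\ell=\lceil\lambda^4\rceil$. For each $k\le12nm$, independently draw a uniform integer $J_k\in((k-1)\ell,k\ell]$. We take the constant in the theorem small enough that $m\le\lambda^{1/3}$, so $J_k<T$.

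Let $\omega_k$ agree with $\omega$ through position $J_k$ and have fresh regular maps afterwards. The target for the $k$th informative message is its kernel evaluated at $f_{\omega_k}$. Other kernels are unchanged.

Under $\bar{\mathbb P}$, the transcript is independent of $g_T$. Lemmas 3(3) and 4(3) give the first condition in (1), with $V=\nu R^2/(2c_1)$. This has the order of (3). It remains to verify the second condition. Since $Te^{-c_0n}\to0$, removing the regularity conditioning from $\omega$ and one $\omega_k$ costs at most a factor $2$ below.

*Step 4: Approximate symmetry.* Fix the transcript before the $k$th informative message, and write $e_k$ for its budget. For each possible message $z$, define on all instances
$$u^z(\omega)=\inf_{\omega'\text{ regular}}\Big\{\frac{\ln P(z\mid f_{\omega'})}{e_kN}+\mathsf d(\omega,\omega')\Big\}.$$
This function is 1-Lipschitz. By Step 1, every regular $\omega$ satisfies
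$$e_kNu^z(\omega)\le\ln P(z\mid f_\omega)\le e_kNu^z(\omega)+2e_k.\tag{10}$$
Call the realized message $z$ *exceptional* if $|u^z-u^z_{J_k}|>1/n$ at $\omega$ or at $\omega_k$.

Under $\bar{\mathbb P}$, condition on the earlier transcript and on the first $(k-1)\ell$ maps. The remaining maps and $J_k$ keep their prior law. Moreover, $(\omega_k,J_k)$ has the law of $(\omega,J_k)$. By (9), $P(z\mid f_{\omega_k})\le\lambda P(z\mid f_\circ)$. Lemma 5(1) and Markov's inequality, applied for each fixed $z$, show that the message is exceptional with probability at most $Cn\lambda^2/\ell$.

Also $d\mathbb P_i/d\bar{\mathbb P}=Q_i/\bar Q_i\le\lambda$ by (9). Hence, for large $n$,
$$\sum_i\mathbb P_i(\text{some message is exceptional})\le Cn^2m^2\lambda^3/\ell\le1/8.\tag{11}$$

*Step 5: The likelihood ratio.* Condition now on the earlier transcript, on $J_k=J$, and on $g_1,\dots,g_J$. Let $\bar u^z$ be the conditional Gaussian mean of $u^z$, which is also that of $u^z_J$. The sum $\sum_z\exp(e_kNu^z)$ is at most $1$ on regular instances, and at most $\lambda$ on all instances. Jensen's inequality gives
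$$\sum_z\exp(e_kN\bar u^z)\le1+\lambda Te^{-c_0n}\le2 .$$

Define
$$Y_k=c_2n|u^z(\omega)-u^z(\omega_k)|,\qquad \xi=c_2n|u^z_J(\omega)-\bar u^z|,\qquad \xi'=c_2n|u^z_J(\omega_k)-\bar u^z| .$$
If $z$ is not exceptional, then $Y_k\le\xi+\xi'+2$. Since $e_kN\le c_2n$, (10) also gives $P(z\mid f_{\omega_k})\le\exp(e_kN\bar u^z+\xi'+2)$. For fixed $z$, the variables $\xi,\xi'$ are independent. Lemma 5(2) therefore bounds the conditional expectation by
$$\bar{\mathbb E}\big[e^{Y_k};\ z\text{ not exceptional}\big]\le2e^4\sum_z\exp(e_kN\bar u^z)\,\mathbb Ee^{\xi}\,\mathbb Ee^{2\xi'}\le C.\tag{12}$$

Fix an agent $i$. Let $S=\sum_kw_kY_k$ over its informative messages, where $w_k=e_k/(5\epsilon)$. Each weight is determined by the earlier transcript, and the weights sum to at most $1$. Convexity gives $e^S\le1+\sum_kw_ke^{Y_k}$. Let $\mathcal E$ be the event that no message is exceptional. Then (12) yields $\bar{\mathbb E}[e^S;\mathcal E]\le C$.

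By (10), every prefix satisfies $\ln(Q_i/\bar Q_i)\le\alpha S+10\epsilon$. An unsafe prefix has $\ln(Q_i/\bar Q_i)\ge\gamma$. For $\epsilon\le\gamma/20$, this forces $S\ge\frac12C_1\ln m$. Changing measure gives, for large $C_1$,
$$\mathbb P_i(\text{unsafe for }i,\ \mathcal E)\le\bar{\mathbb E}\big[e^{S/2+1};\ S\ge\tfrac12C_1\ln m,\ \mathcal E\big]\le Cm^{-C_1/4}\le\frac1{8m}.$$

Together with (11), this proves (1). Lemma 2 and Step 2 give an optimal gap of at least $(2/5-me^{-n})V$. ∎

### G. Proof of Theorem 2

*Step 1: The instances.* We use a quotient of the cube by a code, as Khot and Naor [23] did for metric embeddings. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. So for large $n$, a random choice gives a linear code $\mathcal C\subset\mathbb F_2^n$ of dimension $\lfloor n/2\rfloor$ whose distance and dual distance are at least $n/10$. For $v,\theta\in\mathbb F_2^n$, put
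$$S_v(y)=\sum_j\sin^2\frac{\pi(y_j-v_j)}2,\qquad F_\theta=\frac n{40}\Big[1-\sum_{v\in\theta+\mathcal C}\Big(1-\frac{20S_v}n\Big)_+^2\Big].$$
Distinct words of a coset satisfy $S_v+S_{v'}\ge n/10$, so at most one summand is nonzero at each point. We record four consequences.

- Differentiation shows that $F_\theta$ is $5.5\pi^2$-smooth.
- We have $F_\theta\ge\min_{v\in\theta+\mathcal C}S_v/40$ and $S_v(y)\ge\operatorname{dist}(y,v+2\mathbb Z^n)^2$. So $F_\theta$ has minimum $0$ and quadratic growth with constant $1/20$.
- Flipping one bit of $\theta$ changes at most two terms of $\nabla F_\theta=\sum_v(1-20S_v/n)_+\nabla S_v$ at any point. Each changes by at most $\frac{20}n\cdot\frac{\pi n}2+\pi$ in $\ell_1$ norm, so the total change is at most $70$.
- If $F_\theta(y)<n/40$, then the rounding of $y$ modulo $2$ is within Hamming distance $n/10$ of $\theta+\mathcal C$. For fixed $y$ and uniform $\theta$, this has probability at most $2^{-0.03n}$.

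Let $k=\lceil\log_2(16m/\gamma)\rceil=O(\ln m)$ and $N=\lfloor\gamma/(40(k+1)\epsilon)\rfloor\ge1$. Set $R=N\Delta/(1400\nu)$ and $f_\theta(x)=20\nu R^2F_\theta(x/R)$. This function is $1100\nu$-smooth and satisfies Assumption 3. A bit flip costs at most $N$ adjacent steps.

Draw $\theta$ uniformly, and use the targets $\bar Q_i=\mathbb E_\theta Q_i(\cdot\mid f_\theta)$. They do not depend on $\theta$. So the first condition in (1) holds with $V=\nu R^2n/2$, which has the order of (3).

*Step 2: Expansion.* Obtain $\theta'$ from $\theta$ by flipping a uniform bit. On functions of the coset, this walk has nontrivial eigenvalues $1-2|s|/n\le4/5$, where $|s|$ is the weight of a nonzero $s\in\mathcal C^\perp$. Thus every union $U$ of cosets with probability at most $1/2$ satisfies
$$\Pr(\theta\in U)\le10\Pr(\theta\in U,\ \theta'\notin U).\tag{13}$$

Fix $i$ and a complete transcript $\tau$. Let $u$ and $u'$ be its probabilities under $\mathbb P_i$ given $\theta$ and $\theta'$. Put
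$$e_0=N\epsilon,\qquad\bar u=\mathbb Eu,\qquad \delta_\tau=\mathbb E(u-e^{e_0}u')_+,\qquad M(t)=\mathbb E[u;\,u>t].$$
Group privacy gives $\sum_\tau\delta_\tau\le2N\delta$. Also $(u-u')_+\le e_0u+(u-e^{e_0}u')_+$. Let $t_0$ be a median of $u$. Integrating (13) over level sets gives, for $t\ge t_0$,
$$\mathbb E(u-t)_+\le10(e_0M(t)+\delta_\tau),\qquad \mathbb E(t_0-u)_+\le10(e_0\bar u+\delta_\tau).$$

Put $s=1/(1-20e_0)$, and suppose $\delta_\tau\le e_0\bar u$. The second inequality gives $t_0\le s\bar u$. The first, with $20e_0M(st)\le\mathbb E(u-t)_+$, gives $M(st)\le M(t)/2+\delta_\tau/(2e_0)$. Therefore
$$M(s^{k+1}\bar u)\le2^{-k}\bar u+\delta_\tau/e_0 .$$
This also holds when $\delta_\tau>e_0\bar u$, since $M\le\bar u$. We have $s^{-(k+1)}\ge1-\gamma/2$, so summing over $\tau$ yields
$$\mathbb P_i\big(\bar Q_i/Q_i<1-\gamma/2\text{ at the end}\big)\le2^{-k}+2\delta/\epsilon .$$

*Step 3: Prefixes.* Given $\theta$, the ratio $\bar Q_i/Q_i$ is a nonnegative supermartingale under $\mathbb P_i$. Once it is at most $1-\gamma$, Markov's inequality shows that it ends below $1-\gamma/2$ with probability at least $\gamma/2$. Hence, when $\delta\le\gamma\epsilon/(32m)$,
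$$\mathbb P_i(\text{some prefix is unsafe for }i)\le\frac2\gamma\Big(2^{-k}+\frac{2\delta}\epsilon\Big)\le\frac1{4m}.$$
Lemma 2 completes the proof. ∎

### H. Proof of Theorem 3

The difference of adjacent functions is $\Delta$-Lipschitz in the Euclidean norm. So $r$ has sensitivity $4\Delta/\nu$, and $(f_i(y)-f_i(x_k))/u$ has sensitivity $\Delta$. A proposal costs $2\epsilon_k$ and a vote costs $\epsilon_k$. Election and relay messages cost nothing. Since $3\sum_k\epsilon_k\le\epsilon$, the privacy claim follows. Agreement follows from reliable broadcast.

Whatever the outcome of a vote, more than $m/6$ reliable agents supported it. One of them has $Z_i^2\le\frac6m\sum_{j\in\mathcal R}Z_j^2=:\bar Z^2$, and $\mathbb E\bar Z^2\le12\Delta^2/\epsilon_k^2$. Put $Y=\zeta+\bar Z$. By Assumption 1, acceptance implies $f(y)\le f(x_k)+Yu-\nu u^2/48$, and rejection implies $f(x_k)\le f(y)+Yu+\nu u^2/48$. In both cases,
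$$f(x_{k+1})\le\min\{f(x_k),\ f(y)+\nu u^2/24\}+12Y^2/\nu.\tag{14}$$

Let $V_k=f(x_k)-f^*$ and $\Xi_k=(\zeta^2+n\Delta^2/\epsilon_k^2)/\nu$. Suppose $V_k>8\zeta^2/\nu$. Consider the event that the leader is reliable and $Z\ge0$, which has conditional probability at least $p_0/2$.

Let $x^*$ be a minimizer nearest to $x_k$, at distance $r^*\le\sqrt{2V_k/\nu}$. Then
$$f_l(x_k)-f_l(x^*)\ge V_k-\zeta r^*\ge V_k/2\ge\nu (r^*)^2/4,$$
so $R\ge r\ge r^*$. Also $f_l(x_k)-f_l(z)\le V_k+\zeta\|z-x_k\|$ for all $z$, which gives $r\le2\sqrt{V_k/\nu}+4\zeta/\nu$.

Rounding $x^*$ coordinatewise toward $x_k$ gives a grid point in the search ball. By smoothness, its gap is at most $n\Delta^2/(2\nu\epsilon^2)$. Lemma 1 and Assumption 1 then give
$$\mathbb E\Big[f(y)-f^*+\frac{\nu u^2}{24}\ \Big|\ R\Big]\le\Xi_k+2\zeta R+\frac{C\sqrt nR\Delta}{\epsilon_k}+\frac{\nu R^2}{24}\le\frac{\nu R^2}{16}+C\Xi_k .$$
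Since $R^2\le8V_k/\nu+32(\zeta+Z)^2/\nu^2$, the conditional mean of the right side is at most $V_k/2+C\Xi_k$. With (14), this yields
$$\mathbb E[V_{k+1}\mid\text{past}]\le qV_k+C\Xi_k .$$
When $V_k\le8\zeta^2/\nu$, the same inequality follows directly from (14). Finally, $\sum_kq^{K-1-k}/\epsilon_k^2\le C/\epsilon^2$, so unrolling the recursion proves the theorem. ∎

### I. Proof of Corollary 1

The upper bound is Theorem 3 with $K$ large. The privacy lower bound is Theorem 1, whose instances have initial gap $4V\le V_0$.

For the heterogeneity term we use the standard indistinguishability argument; see [2]. Let $b$ agents hold $\frac\nu2\|x\|^2-\zeta x_1$, and let the others hold $\frac\nu2\|x\|^2$. The transcript has the same law whether those $b$ agents are reliable or are Byzantine agents following the protocol. The two minimizers are $\beta\zeta/\nu$ apart. Hence the optimal gap is at least $\beta^2\zeta^2/(8\nu)$ in one of the two cases. ∎
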